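\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\tau_{ref}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\Large\bf Input correlations of all orders:\\[0.2cm]
a geometrically convergent formula for the response\\[0.2cm]
of a noisy, refractory leaky integrate-and-fire neuron\\[0.3cm]
to sub-Gaussian currents}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Theories of the effect of input correlations on spiking neurons usually replace the
afferent current by a Gaussian process. Here we remove that step. We consider a leaky
integrate-and-fire (LIF) neuron with a positive refractory period and some private white
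noise, such as synaptic failures produce in the diffusion limit. The charge delivered by the
rest of the input is assumed to be continuous in time and to satisfy a sub-Gaussian tail
bound. It may be non-Gaussian, non-Markovian, strong, and as irregular as Brownian motion.
We prove that the stationary firing rate equals a linear expression in the input correlation
functions of orders $1$ to $k$, plus the rate without input, up to an error $C\lambda^k$
with $\lambda<1$. The expression is built from the Wiener kernels of the neuron and from
explicit weights. The weights, $C$ and $\lambda$ depend on the input only through its tail
bound. The same holds for non-stationary inputs and for all statistics of spike counts in
fixed bins, including correlations between uncoupled neurons. The result is stable under
errors in the correlation functions, which gives a rigorous criterion for the Gaussian
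approximation. Convergence cannot be faster than geometric. Without private noise, bounded
inputs with the same first $k$ correlation functions can produce rates that differ by a
quantity of order $1/\log k$.
\end{abstract}

\section{Introduction}

A cortical neuron sums thousands of spike trains, and these trains are not independent.
Experiments describe their dependence through correlation functions: firing rates, pairwise
correlograms and, more rarely, statistics of larger groups. A theory of the neuronal response
should therefore take correlation functions as its input.

\citet{Mor02} and \citet{Mor08} built such a theory at second order. They computed the
two-point function of the total current from the auto- and cross-correlograms of the afferent
trains, replaced the current by the Gaussian process with that two-point function, and found
the rate of a LIF neuron for short and long correlation times. They pointed out that higher
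orders could also matter, and supported the Gaussian replacement with a heuristic condition.
Higher orders do matter. Populations with equal rates and pairwise correlations can drive a
neuron at very different rates \citep{Kuhn03}; see also \citet{Sch13}.

The theory has been developed in several directions. Fast Gaussian noise acts as a shift of
threshold and reset \citep{Bru98,Fou02,Schu15}. Exact rates are known for special
non-Gaussian inputs, such as Poisson shot noise \citep{Ric10} and two-state noise
\citep{Dro14}. Markovian inputs lead to an integral equation \citep{Vre19}. General
correlation functions can be treated when the noise is weak \citep{Schw15}, and the response
to weak signals is known beyond linear order \citep{Vor17}. We know of no earlier formula
with a controlled error for a strong non-Gaussian input of unspecified structure.

The problem studied here is the following. How many orders of input correlation are needed to
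predict the response to a given accuracy, and how is the response computed from them? For a
LIF neuron with a positive refractory period and private white noise, and for every stationary
input that satisfies the sub-Gaussian bound (\ref{eq:H}) below, we prove that
\begin{equation}
\nu_{out}=\sum_{j=0}^{k}a_{kj}\,\nu_j+O(\lambda^k),\qquad \lambda<1 .
\label{eq:main}
\end{equation}
Here $\nu_0$ is the classical white-noise rate, $\nu_j$ is a fixed linear functional of the
$j$-point function of the input, and the $a_{kj}$ are explicit numbers in $[0,1]$. An accuracy
$\epsilon$ thus requires only $O(\log(1/\epsilon))$ orders.

After defining the neuron (Sec.~\ref{sec:model}) and the inputs (Sec.~\ref{sec:current}), we
show that the response is exponentially close to a sum of terms, each of which involves only a
few linear measurements of the input (Sec.~\ref{sec:reduce}). This is the main step.
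From it we derive eq.~(\ref{eq:main}), its stability and its optimality
(Sec.~\ref{sec:rate}). The results are collected in Sec.~\ref{sec:summary} and discussed in
Sec.~\ref{sec:discussion}. Three auxiliary estimates are proved in the appendices.

Several ideas come from earlier work. Polynomial approximation of systems with fading memory
goes back to \citet{Boy85}, for bounded, slew-limited inputs and without a rate. That matching
moments and adding Gaussian noise makes two laws exponentially close in a fixed dimension is
well known in statistics \citep{Wu20}. The closest results in spirit are those of
\citet{Har18} and \citet{For18}, who showed that bounded independence plus noise looks fully
independent to a machine with little memory. There one of the two inputs compared is
independent, whereas here both may have arbitrary dependence. We also use adaptive bisection of
random paths \citep{Gri18,Wal20}, a counting argument of Peierls type, the sparse truncation of
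\citet{Smo63}, and the summation of a Taylor series by a map of the disc, as in \citet{Bar16}.

\section{Model}
\label{sec:model}

Time is measured in units of the membrane time constant. Between spikes the voltage obeys
\begin{equation}
dV=(\mu-V)\,dt+dY,\qquad Y=X+\sigma W .
\label{eq:lif}
\end{equation}
When $V$ reaches $\Theta$ the neuron fires, and $V$ is held at $H<\Theta$ for a time $\tr$. The
process $X(t)$, $t\in\mathbb R$, is the charge delivered by the correlated input, and it has
continuous paths. The private noise $W$ is a standard Brownian motion independent of $X$. We
assume throughout that
\[
\sigma>0,\qquad \tr>0 ,
\]
except for the case $\sigma=0$ in Theorem~\ref{th:sharp}.

Fix an integer $T_0\ge1$ and finitely many bins $(a,b]$ in $(-T_0,0]$. Let $\Phi$ be any real
function of the spike counts in these bins. It is bounded, because the counts are. For a neuron
that starts from $H$ at an integer time $-T\le -T_0$, write
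\[
F^T(x)=\E[\Phi\mid X=x].
\]
This is the average response over repeated presentations of the input $x$. We shall see that
$F^T(X)$ has a limit $F(X)=F^\infty(X)$ as $T\to\infty$. If the input is stationary, meaning
that $X$ has stationary increments, and $\Phi$ is the count in $(-1,0]$, then the output firing
rate is $\nu_{out}=\E F(X)$.

We fix $1\le p<\infty$ and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The
positive constants $C,c$ may change from line to line. They depend only on
$\mu,\Theta,H,\tr,\sigma,\Phi,p$ and on the constant $K$ introduced below.

\section{Statistical properties of the current at all orders}
\label{sec:current}

\subsection{Correlation functions}

A test function is a piecewise $C^1$ function $\phi$ with compact support. We write
$X(\phi)=\int\phi\,dX$, which is defined by integration by parts. The $j$-point correlation
function of the current is
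\[
M_j(\phi_1,\dots,\phi_j)=\E\,[X(\phi_1)\cdots X(\phi_j)] .
\]
It is $\E[\dot X(t_1)\cdots\dot X(t_j)]$ read as a distribution, so it may contain delta
functions. Knowing $M_1,\dots,M_k$ is the same as knowing the cumulants up to order $k$.

\subsection{Unreliable synapses generate private noise}

This subsection motivates eq.~(\ref{eq:lif}) and is not used in the proofs. Cortical synapses
often fail to transmit a spike \citep[see][]{Zad98}. Let train $i$ have weight $J_i$ and spike
count $n_i(t)$, and let each spike be transmitted independently with probability $q$. The
delivered charge is $q\sum_iJ_in_i(t)$ plus a failure term. Given all the trains, the failure
term has independent centered increments and variance $q(1-q)\sum_iJ_i^2n_i(t)$. In the
diffusion limit the weights tend to zero and $\sum_iJ_i^2n_i(t)$ tends to $\sigma_w^2t$. The
failure term then becomes a Brownian motion independent of the trains, with
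$\sigma^2=q(1-q)\sigma_w^2$. The first term plays the role of $\mu t+X(t)$.

The two-point function of this $X$ keeps the delta peak that every spike train has at zero lag.
So $X$ is typically as irregular as Brownian motion, and the law of $X+\sigma W$ is then
singular with respect to that of $\sigma W$. This is the central difficulty. For a
square-integrable current the Cameron--Martin formula expands the response in a finite window
at once, but for the current generated by spikes it does not apply.

\subsection{Admissible currents}

We call $X$ \emph{$K$-admissible} if, for every test function,
\begin{equation}
\E\,e^{X(\phi)}\le\exp\Big(K\int\big(|\phi|+\phi^2\big)\,dt\Big).
\label{eq:H}
\end{equation}
The constant $K>0$ can be arbitrarily large compared with $\sigma$. The following inputs are
admissible.
\begin{itemize}
\item Every centered stationary Gaussian current with a bounded spectrum.
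\item Every current bounded by $K$, however it depends on its past. An example is a finite
population of refractory spike trains, with any joint law, filtered by exponential synapses.
\item White noise with a random amplitude, $dX=a(t)\,dB$, where $B$ is a Brownian motion and
$a$ is bounded and adapted.
\item Finite sums of admissible inputs, independent or not (by H\"older's inequality).
\end{itemize}
The current of \citet{Mor08}, with correlation magnitude $\alpha$ and correlation time
$\tau_c$, has spectrum $\sigma_w^2[1+\alpha/(1+\omega^2\tau_c^2)]$. It fits
eq.~(\ref{eq:lif}) for all $\alpha>-1$. Take $\sigma^2=\sigma_w^2\min(1,1+\alpha)$ and let $X$
be Gaussian with the rest of the spectrum.

\section{Reducing the response to a few measurements of the input}
\label{sec:reduce}

We say that a functional $f(Y)$ has \emph{complexity at most $m$} if it is a sum of at most
$e^m$ terms of the form
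\[
g\big(Y(\phi_1),\dots,Y(\phi_d)\big),\qquad d\le m,\quad |g|\le1,
\]
where $g$ is a Borel function and the test functions are supported in $[-m,0]$. Different terms
may use different $g$ and $\phi_i$. Our aim is an error $e^{-m}$ with complexity $Cm$. Sampling
the input on a uniform grid would need exponentially many measurements in a single term.

For a path $u$ and an interval $I=[a,b]$, put
\[
\delta_Iu=\frac{u(b)-u(a)}{\sqrt{|I|}},\qquad
\omega_Iu=\sup_J\,|\delta_Ju|\,\Big(\frac{|J|}{|I|}\Big)^{1/4},
\]
where $J$ runs over $I$ and the intervals obtained from it by repeated halving. Expanding
$(t-a)/|I|$ in binary and using $\sum_{l\ge1}2^{-l/4}<6$ gives
\begin{equation}
|u(t)-u(a)|\le6\sqrt{|I|}\;\omega_Iu\qquad(t\in I).
\label{eq:chain}
\end{equation}
In the same way, $\omega_iu:=\omega_{[i,i+1]}u$ bounds the H\"older constant of exponent $1/4$
of $u$ on $[i,i+1]$, up to a numerical factor.

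\subsection{Staying below threshold}

Take closed intervals in $[-T,0]$, $T\ge1$, separated by gaps of length at least $\tr$. In this
subsection $V$ denotes, on each of these intervals, the solution of eq.~(\ref{eq:lif}) that
starts from $H$ at the left endpoint and ignores the threshold. Let $\Sigma$ be the
\emph{survival event}, that $V<\Theta$ on all the intervals.

\begin{lemma}
\label{lem:survival}
For every $m\ge T$ there is a functional $f$ of complexity at most $Cm$ such that
$\|\one_\Sigma-f(Y)\|_p\le e^{-m}$ for every $K$-admissible $X$.
\end{lemma}

\begin{proof}
Cut the intervals into at most $CT$ pieces of length at most $1$, called roots. The roots and
the intervals obtained from them by repeated halving are called dyadic. By
Appendix~\ref{app:incr}, every finite set $A$ of dyadic intervals satisfies
\begin{equation}
\E\exp\sum_{J\in A}|\delta_JV|\le e^{C(T+|A|)} .
\label{eq:incr}
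\end{equation}
A \emph{forest} is a set of dyadic intervals, its nodes, that contains the parent of each node
other than a root. Its \emph{leaves} are the roots and the children of nodes that are not
themselves nodes. A forest with $n$ nodes is specified by one bit for each root and two bits for
each node. Hence for $n\ge T$ there are at most $e^{Cn}$ forests with at most $n$ nodes.

\medskip\noindent\emph{Step 1: adaptive bisection.}
Let $\Lambda$ be a large constant, chosen in Step 2. Call $I=[a,b]$ \emph{near} if
$V(a)\ge\Theta-6\Lambda\sqrt{|I|}$, and \emph{rough} if $\omega_IV>\Lambda$. A \emph{witness}
for $I$ is a dyadic $J\subseteq I$ with $|\delta_JV|>\Lambda(|I|/|J|)^{1/4}$. An interval is
rough exactly when it has a witness. A witness for $I$ is also one for every dyadic interval
between $J$ and $I$.

Starting from the roots, halve every interval that is near or rough, and repeat with the
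halves. Let $S$ be the forest of halved intervals. If $S$ is finite, its leaves cover the roots
and are neither near nor rough, so $\Sigma$ holds by (\ref{eq:chain}). Steps 2 and 3 prove the
converse in the form
\begin{equation}
\P(\Sigma,\ |S|\ge n)\le Ce^{-cn}\qquad(n\ge T).
\label{eq:size}
\end{equation}

\medskip\noindent\emph{Step 2: a large forest forces many close approaches to threshold.}
By (\ref{eq:incr}) and a union bound there is $C_1$, independent of $\Lambda$, with the
following property. Outside an event of probability $e^{-n}$, every forest with $N\ge n$ nodes
has $\sum_J|\delta_JV|\le C_1N$, the sum being over its nodes. Set $\Lambda=12C_1$ and
$\beta=17\Lambda$.

For a dyadic $L$, let $\psi_L$ be the symmetric tent function on $L$ of height
$2\beta\sqrt{|L|}$. Put
\[
v_L=(\psi_L'+\psi_L)/\sigma,\qquad \xi_L=\int v_L\,dW .
\]
Then $\int v_L^2\le C$, and adding $v_L\,dt$ to $dW$ adds exactly $\psi_L$ to $V$. The $\xi_L$
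of non-overlapping intervals are independent. So, outside another event of probability
$e^{-n}$, every forest with $N\ge n$ nodes has $\sum_L|\xi_L|\le C_2N$, the sum being over its
leaves. Call $L$ \emph{exposed} if
\[
V\ge\Theta-\beta\sqrt{|L|}\ \text{ on }L\qquad\text{and}\qquad|\xi_L|\le4C_2 .
\]

Suppose that $|S|\ge n$ and that neither exceptional event occurs. Take a subforest of $S$ with
$n$ nodes. For each of its rough nodes, add one witness and all the intervals in between. The
added intervals are rough, so the result is a finite subforest $S'$ of $S$. It has $N\ge n$
nodes, and each of its rough nodes has a witness in $S'$. An interval $J$ with
$|\delta_JV|=u\Lambda$, $u>1$, is a witness for at most $1+4\log_2u\le3u$ intervals. Hence $S'$
has at most $3C_1N/\Lambda=N/4$ rough nodes.

Every other node $I$ is near, so $V\ge\Theta-12\Lambda\sqrt{|I|}$ on $I$ by (\ref{eq:chain}).
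At least $N$ leaves of $S'$ are children of nodes. At most $N/2$ of them have a rough parent,
and at most $N/4$ have $|\xi_L|>4C_2$. Since $12\sqrt2<17$, the others are exposed. So there
are at least $n/4$ non-overlapping exposed intervals.

\medskip\noindent\emph{Step 3: many close approaches without a crossing are unlikely.}
For a set $B$ of $r$ non-overlapping dyadic intervals, let $E_B$ be the event that $\Sigma$
holds and every $L\in B$ is exposed. Let $E_B'$ be the image of $E_B$ under the shift that adds
$\sum_{L\in B}v_L\,dt$ to $dW$. The Cameron--Martin formula for $W$, with $X$ fixed, gives
\[
\P(E_B')=\E\Big[\one_{E_B}\prod_{L\in B}e^{-\xi_L-\frac12\int v_L^2}\Big]
\ge e^{-C_3r}\,\P(E_B).
\]
On $E_B'$ the voltage is below $\Theta$ outside the interiors of the intervals of $B$, and on
each $L\in B$ the maximum of $V-\Theta$ lies in $[\beta\sqrt{|L|},2\beta\sqrt{|L|})$.

The set $B$ can therefore almost be read off from the path. The first point at which $V$ is
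maximal is interior to some $L\in B$, and the value of the maximum leaves at most two choices
for $L$. Remove the interior of $L$ and repeat. This shows that a path belongs to at most $2^r$
of the events $E_B'$, so that $\sum_B\P(E_B)\le(2e^{C_3})^r$.

A path in $\Sigma$ with at least $n/4$ non-overlapping exposed intervals belongs to at least
$\binom{\lceil n/4\rceil}{r}$ of the events $E_B$. For $r=\lfloor ne^{-C_3}/16\rfloor$ this
number is at least $(4e^{C_3})^r$. Such paths thus have probability at most $2^{-r}$, which
proves (\ref{eq:size}).

\medskip\noindent\emph{Step 4: the unexamined scales.}
By Step 1 and (\ref{eq:size}), $\one_\Sigma$ differs from $\sum_{|S_0|<n}\one\{S=S_0\}$ by at
most $Ce^{-cn}$ in $L^p$. Fix a forest $S_0$ with fewer than $n$ nodes. For a dyadic $J$ lying
$l=l(J)\ge0$ generations below a leaf of $S_0$, let
$\chi_J=\one\{|\delta_JV|>\Lambda2^{l/4}\}$. Let $g$ be the indicator that no leaf is near and
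that each node is near or has a witness in $S_0$. It depends on at most $Cn$ values of $V$. A
witness inside a leaf would make that leaf rough, so
\begin{equation}
\one\{S=S_0\}=g\prod_J(1-\chi_J)=\sum_{A\text{ finite}}(-1)^{|A|}\,g\prod_{J\in A}\chi_J .
\label{eq:incl}
\end{equation}
By (\ref{eq:incr}) and Markov's inequality,
\[
\Big\|\prod_{J\in A}\chi_J\Big\|_p\le e^{CT}\prod_{J\in A}Ce^{-\Lambda2^{l(J)/4}/p}.
\]
There are at most $Cn2^l$ intervals with $l(J)=l$. So almost surely only finitely many $\chi_J$
are nonzero, and the series converges absolutely in $L^p$. Give $A$ the weight
$w(A)=\sum_{J\in A}(1+l(J))$. The terms with $w(A)>n'$ have total norm at most
\[
e^{CT-n'}\prod_J\Big(1+Ce^{1+l(J)}e^{-\Lambda2^{l(J)/4}/p}\Big)\le e^{Cn-n'} .
\]
The number of remaining terms is at most $4^{n'}\prod_J(1+4^{-1-l(J)})\le4^{n'}e^{Cn}$. Each of
them is bounded by $1$ and depends on at most $C(n+n')$ values of $V$, and each value of $V$ is
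an affine function of one $Y(\phi)$. Sum over the at most $e^{Cn}$ forests $S_0$. Taking $n$ to
be a large multiple of $m$, and then $n'$ a large multiple of $n$, proves the lemma.
\end{proof}

\subsection{From survival events to spike trains}

Given $X=x$, let $P(s,dt)$ be the law of the next spike time of a neuron that starts from $H$ at
time $s$; the value $t=\infty$ is allowed. We need two properties, proved in
Appendices~\ref{app:reset} and~\ref{app:forget}.

\begin{lemma}
\label{lem:reset}
Let $0\le s'-s\le1$, and let $h$ be the H\"older constant of exponent $1/4$ of $x$ on
$[s,s'+1]$. Then $\|P(s,\cdot)-P(s',\cdot)\|_{TV}\le C(1+h)(s'-s)^{1/16}$.
\end{lemma}

\begin{lemma}
\label{lem:forget}
For $K$-admissible $X$ and $T'\ge T$, $\|F^T(X)-F^{T'}(X)\|_p\le Ce^{-cT}$. In particular the
limit $F(X)$ exists in $L^p$.
\end{lemma}

An accuracy $e^{-m}$ involves about $m$ past spikes. Recording each spike time to $m$ binary
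digits would give complexity $m^2$. The next proof uses only $O(m)$ digits in total.

\begin{proposition}
\label{prop:approx}
For every integer $m\ge1$ and every $T\le\infty$ there is a functional $f_m$ of complexity at
most $Cm$ such that
\[
\big\|F^T(X)-\E[f_m(Y)\mid X]\big\|_p\le e^{-m}
\]
for every $K$-admissible $X$. The constant does not depend on $T$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:forget} we may assume $T\le Cm$, at the cost of an error $e^{-m}/3$. Divide
$(-T,0]$ into cells $(a,b]$ of length at most $\min(1,\tr)$, with at most $C$ cells per unit
time, so that each bin is a union of cells. A cell contains at most one spike, and $\Phi$ is
determined by the set of occupied cells. There are at most $e^{CT}$ such sets. Given $X=x$, the
probability that the occupied cells are exactly $c_1<\dots<c_r$ is
\begin{equation}
\int_{c_1}P(-T,dt_1)\int_{c_2}P(t_1+\tr,dt_2)\cdots
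\int_{c_r}P(t_{r-1}+\tr,dt_r)\;P\big(t_r+\tr,(0,\infty]\big).
\label{eq:pattern}
\end{equation}

Divide each cell into $2^l$ equal subcells, and let $[t]_l$ be the right endpoint of the subcell
containing $t$. Put $D_0(t,\cdot)=P([t]_0+\tr,\cdot)$ and
\[
D_l(t,\cdot)=P([t]_l+\tr,\cdot)-P([t]_{l-1}+\tr,\cdot)\qquad(l\ge1).
\]
By Lemma~\ref{lem:reset}, $P(t+\tr,\cdot)=\sum_lD_l(t,\cdot)$, and
$\|D_l(t,\cdot)\|_{TV}\le R_i2^{-l/16}$ for $t\in c_i$. Here $R_i$ is $C$ times one plus the sum
of $\omega_nx$ over the unit intervals $[n,n+1]$ that meet $c_i+\tr+[0,1]$. Each unit interval
occurs in boundedly many $R_i$, so $\|\prod_iR_i\|_p\le e^{CT}$ by eq.~(\ref{eq:omega}) of
Appendix~\ref{app:incr}.

Insert these series in (\ref{eq:pattern}), with an index $l_i$ for each spike. The terms with
$l_1+\dots+l_r>Q$ have total $L^p$ norm at most
\[
e^{CT}\sum_{l_1+\dots+l_r>Q}2^{-(l_1+\dots+l_r)/16}\le e^{CT}2^{-Q/32}.
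\]
If $Q$ is a large multiple of $m$, discarding them for all sets of occupied cells changes $F^T$
by at most $e^{-m}/3$.

At most $2^{Q+r}$ terms remain. Each is a signed sum of at most $2^r$ expressions
(\ref{eq:pattern}) with rounded spike times. Each of those is a sum over at most $2^Q$ choices
of subcells of a product of factors $P(s,(a,b])$ and a last factor $P(s,(0,\infty])$. Now
$P(s,(a,b])$ is the probability of survival on $[s,a]$ minus that on $[s,b]$, where survival on
an empty interval has probability one. Given $X$, survival on different intervals is
independent, and successive intervals are at least $\tr$ apart.

We have thus written the retained part of $F^T(X)$ as a combination, with bounded coefficients,
of at most $e^{Cm}$ probabilities $\P(\Sigma\mid X)$. Apply Lemma~\ref{lem:survival} to each,
with a large multiple of $m$ in place of $m$, so that the total error is at most $e^{-m}/3$.
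\end{proof}

\section{Output firing rate for inputs of any strength}
\label{sec:rate}

\subsection{The expansion in correlation functions}

Let $h_j^T$ be the Wiener kernels of $\Phi$ for the neuron driven by its private noise alone.
That is, for $X=0$,
\[
\Phi=\sum_{j\ge0}\sigma^j\int h_j^T(t_1,\dots,t_j)\,dW(t_1)\cdots dW(t_j),
\]
with multiple Wiener--It\^o integrals over $[-T,0]^j$. These kernels do not involve the input.
Let $X^\eta$ be the smoothed input, with current $\dot X^\eta(t)=[X(t)-X(t-\eta)]/\eta$, and
define
\begin{equation}
F_j(X)=\lim_{\eta\to0,\;T\to\infty}\int h_j^T(t_1,\dots,t_j)\,
\dot X^\eta(t_1)\cdots\dot X^\eta(t_j)\,dt_1\cdots dt_j .
\label{eq:Fj}
\end{equation}
The mean of the integral is the pairing of $h_j^T$ with the smoothed $j$-point function. So
$\E F_j(X)$ is a linear functional of $M_j$.

For $0<\lambda<1$ define
\begin{equation}
\zeta(w)=\frac{\artanh(\lambda w)}{\artanh(\lambda^2)},\qquad
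a_{kj}=\sum_{n=0}^k\lambda^n\,[w^n]\,\zeta(w)^j ,
\label{eq:weights}
\end{equation}
where $[w^n]$ extracts the coefficient of $w^n$. The coefficients of $\zeta$ are nonnegative and
$\zeta(\lambda)=1$. Hence $0\le a_{kj}\le1$, and $a_{kj}\to1$ as $k\to\infty$.

\begin{theorem}
\label{th:main}
Let $\sigma>0$, $\tr>0$, $K>0$ and $1\le p<\infty$, and let $\Phi$ be a function of the spike
counts in finitely many bins. There are $C<\infty$ and $\lambda<1$ such that, for every
$K$-admissible input, the limits (\ref{eq:Fj}) exist in $L^p$ and
\[
\Big\|F(X)-\sum_{j=0}^ka_{kj}F_j(X)\Big\|_p\le C\lambda^k\qquad\text{for all }k\ge0 .
\]
In particular, eq.~(\ref{eq:main}) holds uniformly over stationary $K$-admissible inputs, with
$\nu_j=\E F_j(X)$ and $\Phi$ the count in $(-1,0]$.
\end{theorem}

\begin{proof}
We multiply the input by $z$ and continue the response to complex $z$. For real $|z|\le2$ the
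input $zX$ is $4K$-admissible. Take $f_m$ from Proposition~\ref{prop:approx} for the constant
$4K$, and put $G_m(z)=\E[f_m(zX+\sigma W)\mid X]$. Then
\begin{equation}
\|F^T(zX)-G_m(z)\|_p\le e^{-m}\qquad(-2\le z\le2).
\label{eq:real}
\end{equation}

Consider one term $g$ of $f_m$. We may take its test functions $\phi_1,\dots,\phi_d$
orthonormal. With $x=(X(\phi_i))_{i\le d}$, its contribution to $G_m$ is
\begin{equation}
(2\pi\sigma^2)^{-d/2}\int g(y)\exp\Big(-\frac{1}{2\sigma^2}\sum_i(y_i-zx_i)^2\Big)\,dy .
\label{eq:term}
\end{equation}
This is an entire function of $z$, of modulus at most
$\exp((\operatorname{Im}z)^2|x|^2/2\sigma^2)$. Let $\gamma$ be an independent standard Gaussian
vector in $\mathbb R^d$, and let $a=1/(16K)$. Using (\ref{eq:H}), and $|\phi|\le1+\phi^2$ on
$[-Cm,0]$,
\[
\E\,e^{a|x|^2}=\E\,e^{\sqrt{2a}\,\gamma\cdot x}\le e^{Cm}\,\E\,e^{4aK|\gamma|^2}=e^{Cm}2^{d/2}.
\]
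Summing over the terms, $G_m$ is holomorphic with values in $L^p$ on a strip
$|\operatorname{Im}z|\le\epsilon_0$ that does not depend on $m$, and $\|G_m\|_p\le e^{Cm}$
there.

The function $\log\|G_{m+1}-G_m\|_p$ is subharmonic. It is at most $Cm$ on the strip, and at
most $\log2-m$ on $[-2,2]$ by (\ref{eq:real}). By the two-constant theorem \citep{Ran95}, on the
rectangle $(-2,2)\times(0,\epsilon_0)$ it is at most
\[
(1-\theta(z))(\log2-m)+\theta(z)\,Cm ,
\]
where $\theta$ is the harmonic measure of the three non-real sides. The same holds below the
axis. As $\operatorname{Im}z\to0$, $\theta(z)\to0$ uniformly for $|\operatorname{Re}z|\le3/2$.
So $\|G_{m+1}-G_m\|_p\le2e^{-m/2}$ on a fixed rectangle
\[
\Omega=\{|\operatorname{Re}z|<3/2,\ |\operatorname{Im}z|<\epsilon_1\}.
\]
The $G_m$ are therefore bounded by $C$ on $\Omega$ and converge uniformly there. Their limit is
a holomorphic extension of $F^T(zX)$. Neither $\Omega$ nor $C$ depends on $T\le\infty$ or on
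$X$.

We next identify the Taylor coefficients at $z=0$. The input $X^\eta$ is $K$-admissible, because
averaging $\phi$ does not increase $\int|\phi|$ or $\int\phi^2$. Its current is continuous, so
for finite $T$ the Cameron--Martin formula shows that the coefficient of $z^j$ in
$F^T(zX^\eta)$ is the integral in (\ref{eq:Fj}). For real $z$, (\ref{eq:term}) is a bounded
continuous function of $x$, and $X^\eta(\phi)\to X(\phi)$. Together with (\ref{eq:real}) for
$T=\infty$ and Lemma~\ref{lem:forget}, this gives $F^T(zX^\eta)\to F(zX)$ in $L^p$ for real
$z\in\Omega$. By Vitali's theorem the Taylor coefficients converge too. Thus $F_j(X)$ exists and
is the coefficient of $z^j$ in $F(zX)$.

Finally, on the closed unit disc
\[
|\zeta|\le\frac{\artanh\lambda}{\artanh\lambda^2},\qquad
|\operatorname{Im}\zeta|\le\frac{\pi}{4\artanh\lambda^2}.
\]
These bounds tend to $1$ and $0$ as $\lambda\to1$. Fix $\lambda$ so that $\zeta$ maps the disc
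into $\Omega$. Then $F(\zeta(w)X)=\sum_nb_nw^n$ with $\|b_n\|_p\le C$, by Cauchy's inequality.
At $w=\lambda$ the series equals $F(X)$, and its terms with $n\le k$ add up to
$\sum_{j\le k}a_{kj}F_j(X)$. The remainder has norm at most $C\lambda^{k+1}/(1-\lambda)$.
\end{proof}

For the Gaussian current of \citet{Mor08} with $\alpha>0$, the odd terms vanish and $\nu_{2j}$
is proportional to $\alpha^j$. The correction linear in $\alpha$, which those authors evaluated
for short and long $\tau_c$, is $\nu_2$.

\subsection{Output correlations}

\begin{corollary}
\label{cor:pop}
Consider a fixed number $n$ of uncoupled neurons as in Theorem~\ref{th:main}, with private
noises that are independent of each other and of all the inputs. Let each input $X^{(i)}$ be
$K$-admissible, with any joint law. For every function $\Phi$ of their counts in finitely many
bins there are $C$ and $\lambda<1$, independent of that law, such that
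\[
\Big|\E\Phi-\sum_{j=0}^ka_{kj}\Phi_j\Big|\le C\lambda^k ,
\]
where $\Phi_j$ is a linear functional of the joint $j$-point functions of the inputs.
\end{corollary}

\begin{proof}
The counts take finitely many values, so it suffices to treat a product of one function for each
neuron. Given the inputs, the neurons are independent, and $\E\Phi=\E\prod_iF^{(i)}(X^{(i)})$.
By the previous proof with $p=n$ and H\"older's inequality, $\E\prod_iF^{(i)}(zX^{(i)})$ is
holomorphic and bounded on a rectangle $\Omega$. Its $j$th coefficient is the sum of
$\E\prod_iF^{(i)}_{j_i}(X^{(i)})$ over $j_1+\dots+j_n=j$, which is linear in the joint $j$-point
functions by (\ref{eq:Fj}). Compose with $\zeta$ as before.
\end{proof}

\subsection{A criterion for the Gaussian approximation}

Correlation functions are never known exactly, so we also need an approximate statement.

\begin{theorem}
\label{th:stable}
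Let $\sigma,\tr>0$, and let $X$ and $X'$ be $K$-admissible. Suppose that
\begin{equation}
\big|\E X(\phi)^j-\E X'(\phi)^j\big|\le\epsilon\sqrt{j!}\qquad(1\le j\le k)
\label{eq:close}
\end{equation}
for every test function supported in $[-k,0]$ with $\int\phi^2=1$. Then
\[
|\E F(X)-\E F(X')|\le C\big(e^{-ck}+e^{Ck}\epsilon\big).
\]
If $0<\epsilon<1$ and (\ref{eq:close}) holds for some $k\ge\log(1/\epsilon)$, the difference is
at most $C\epsilon^c$.
\end{theorem}

\begin{proof}
We may assume that $k$ is large. Take $m=\lfloor ck\rfloor$, with $c$ so small that $f_m$ has
complexity at most $k$. The function $G_m$ is bounded on $\Omega$, so the summation with
$\zeta$ applies to it. With (\ref{eq:real}) this gives, for either input,
\[
\E F=\sum_{j\le k}a_{kj}\,[z^j]\,\E G_m(z)+O(e^{-ck}).
\]
Write a term (\ref{eq:term}) as the average over $\gamma$ of
$g(\sigma\gamma)\exp(z\,x\cdot\gamma/\sigma-z^2|x|^2/2\sigma^2)$. The coefficient of $z^j$ in
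the exponential is the orthogonal projection of $(x\cdot\gamma)^j/(j!\,\sigma^j)$ onto the
Hermite polynomials of degree $j$ in $\gamma$. By (\ref{eq:close}), the averages of
$(x\cdot\gamma)^j$ over the two inputs differ by at most $\epsilon\sqrt{j!}\,|\gamma|^j$. By the
Cauchy--Schwarz inequality, the mean coefficients therefore differ by at most
\[
\frac{\epsilon}{\sigma^j}\Big(\frac{\E|\gamma|^{2j}}{j!}\Big)^{1/2}
\le\frac{\epsilon}{\sigma^j}\Big(\frac{(d+2j)^j}{j!}\Big)^{1/2}
\le\epsilon\,\sigma^{-j}e^{d/2+j}.
\]
Sum over $j\le k$ and over the at most $e^k$ terms, using $d\le k$ and $a_{kj}\le1$. For the
last assertion, apply the bound with $k$ lowered to a small multiple of $\log(1/\epsilon)$.
\end{proof}

When $X'$ is Gaussian, (\ref{eq:close}) is a sufficient condition for the Gaussian replacement,
with an error bound. It involves only the first $k$ moments of linearly filtered versions of the
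current.

\subsection{Geometric convergence is optimal and needs the noise}

\begin{theorem}
\label{th:sharp}
Let $\tr>0$. Let $\mathcal E_k$ be the largest difference between the rates produced by two
constant random currents, both bounded by $K$, with the same $M_1,\dots,M_k$.
\begin{enumerate}
\item If $\sigma>0$, then $0<\limsup_k\mathcal E_k^{1/k}<1$.
\item If $\sigma=0$ and $|\Theta-\mu|<K$, then $\mathcal E_k\ge1/(4\log k)$ for large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r(u)$ be the rate for the constant drive $u$. By the Hahn--Banach theorem, $\mathcal E_k$
is twice the error of the best uniform approximation of $r$ on $[\mu-K,\mu+K]$ by polynomials of
degree at most $k$.

For $\sigma>0$ the upper bound follows from Theorem~\ref{th:main}. If $\mathcal E_k^{1/k}\to0$,
then $r$ extends to an entire function, by Bernstein's theorem \citep{DeV93}. The classical
formula \citep{Ricc77}
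\[
\frac1{r(u)}=\tr+\sqrt\pi\int_{(H-u)/\sigma}^{(\Theta-u)/\sigma}e^{t^2}(1+\operatorname{erf}t)\,dt
\]
shows that $1/r$ is entire of order at most $2$. It would then have no zeros, and so be the
exponential of a polynomial. This is impossible, since it tends to $\tr>0$ as $u\to+\infty$ and
to infinity as $u\to-\infty$.

For $\sigma=0$ we have $r(\Theta)=0$, and $1/r(u)=\tr+\log[(u-H)/(u-\Theta)]$ for $u>\Theta$.
The best polynomial is bounded by $2/\tr$, so its derivative is at most $Ck^2$ by Markov's
polynomial inequality \citep{DeV93}. Comparing its values at $\Theta$ and $\Theta+k^{-3}$ gives
$\mathcal E_k\ge r(\Theta+k^{-3})-C/k$. The right side is asymptotic to $1/(3\log k)$.
\end{proof}

The proof also shows why weights are needed. Since $r$ is not entire, the unweighted series
$\sum_j\nu_j$ diverges for a sufficiently strong constant current.

\section{Summary of the results}
\label{sec:summary}

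Table~\ref{tab} lists the results with their conditions.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{4.6cm}|p{5.2cm}|p{4.6cm}|}
\hline
\emph{Known about the input} & \emph{Predicted quantity} & \emph{Error}\\ \hline
Orders $1$ to $k$; $\sigma>0$ & Firing rate, or any statistic of counts in fixed bins &
At most $C\lambda^k$ (Theorem~\ref{th:main}); for the rate, no faster than geometric
(Theorem~\ref{th:sharp})\\ \hline
Joint orders $1$ to $k$; $\sigma>0$ & Joint count statistics of a fixed number of uncoupled
neurons & At most $C\lambda^k$ (Corollary~\ref{cor:pop})\\ \hline
Orders $1$ to $k$ within $\epsilon$, as in (\ref{eq:close}); $\sigma>0$ & Firing rate, or any
statistic of counts in fixed bins & At most $C(e^{-ck}+e^{Ck}\epsilon)$
(Theorem~\ref{th:stable})\\ \hline
Orders $1$ to $k$; $\sigma=0$ and $|\Theta-\mu|<K$ & Firing rate & Can be of order $1/\log k$
(Theorem~\ref{th:sharp})\\ \hline
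\end{tabular}
\caption{\label{tab}What the input correlations determine about the response of a LIF neuron.
In every row $\tr>0$ and the inputs are $K$-admissible.}
\end{table}

\section{Discussion}
\label{sec:discussion}

For a refractory LIF neuron and inputs that satisfy (\ref{eq:H}), we have reached three
conclusions.
\begin{itemize}
\item With private white noise, the response is a geometrically convergent weighted sum of
contributions, one for each order of input correlation.
\item Each contribution is read out by a Wiener kernel of the neuron driven by its private noise
alone. These kernels determine the response to strong and non-Gaussian inputs as well as to weak
ones.
\item The noise is what makes a description by few orders possible. An accuracy $\epsilon$ needs
$O(\log(1/\epsilon))$ orders with it, and can need $e^{c/\epsilon}$ orders without it.
\end{itemize}

\citet{Mor08} proposed to describe networks by a map from the rates, Fano factors and
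correlation coefficients of the inputs to those of the outputs. Corollary~\ref{cor:pop} gives an
input--output map of this kind without the Gaussian assumption, for counts in fixed windows, and
bounds the error made by truncating it. We have not solved the self-consistency problem for a
recurrent network. There the input to a neuron depends on its own past noise.

The value of $\lambda$ given by the proof is very close to $1$, and it approaches $1$ as the
input grows relative to the noise. We have not tried to make it numerically useful. In
particular, the theorem does not say that second order suffices for cortical parameters. It says
that each further digit of accuracy costs a bounded number of further orders.

The proof uses the linear leak, the refractory period and the whiteness of the private noise.
Condition (\ref{eq:H}) also excludes synchronous volleys that deliver a finite charge
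instantaneously. Conductance-based synapses, filtered private noise and instantaneous volleys
remain open.

\appendix

\section{Estimates for the increments}
\label{app:incr}

We first prove (\ref{eq:incr}). On one of the intervals $[s,t]$ of Lemma~\ref{lem:survival}, and
for a step function $\phi$,
\[
\int_s^t\phi\,dV=(\mu-H)\int_s^t\phi(u)e^{s-u}\,du+\int_s^t\tilde\phi\,dY,\qquad
\tilde\phi(r)=\phi(r)-\int_r^te^{r-u}\phi(u)\,du .
\]
Young's inequality gives $\int\tilde\phi^2\le4\int\phi^2$. Sum over the intervals, and use
(\ref{eq:H}), the independence of $W$, and $|y|\le1+y^2$. The result is
\begin{equation}
\E\exp\int\phi\,dV\le\exp\Big(CT+C\int\phi^2\Big).
\label{eq:subV}
\end{equation}
Now take $\phi=\sum_{J\in A}\pm\one_J/\sqrt{|J|}$. Two of these normalized indicators are
orthogonal unless one interval lies $l$ generations above the other, in which case their inner
product is $2^{-l/2}$. An interval has at most one ancestor in each generation, so
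\[
\int\phi^2\le|A|\Big(1+2\sum_{l\ge1}2^{-l/2}\Big)\le6|A| .
\]
Summing (\ref{eq:subV}) over the $2^{|A|}$ choices of signs proves (\ref{eq:incr}).

The same argument proves (\ref{eq:incr}) for $X$ and for $W$, with any $T$ consecutive unit
intervals as roots. If $|J|\le1$ and $|\delta_J||J|^{1/4}>1$, then
$|\delta_J||J|^{1/4}-1\le|\delta_J|-|J|^{-1/4}$. Hence
\[
e^{\omega_iX}\le e\Big(1+\sum_{J\subseteq[i,i+1]}e^{-|J|^{-1/4}}e^{|\delta_JX|}\Big).
\]
Multiply over $T$ consecutive values of $i$ and expand. Each term involves at most $T$
intervals, and $\sum_l2^l\exp(-2^{l/4})<\infty$. So (\ref{eq:incr}) gives
\begin{equation}
\E\exp\sum_i\omega_iX\le e^{CT},
\label{eq:omega}
\end{equation}
and likewise for $W$.

\section{Dependence on the reset time}
\label{app:reset}

We prove Lemma~\ref{lem:reset}. Put $\epsilon=s'-s$ and $\delta=\epsilon^{1/4}\ge\epsilon$. We
may assume that $(1+h)\delta^{1/4}$ is smaller than a suitable constant, since otherwise the
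claim is trivial. Consider the two solutions without threshold that start from $H$ at $s$ and at
$s'$. Up to time $s'+\delta$, their means given $x$ stay within
$C(1+h)\delta^{1/4}\le(\Theta-H)/2$ of $H$. By Doob's inequality, each reaches $\Theta$ before
that time with probability at most $C\delta$.

At time $s'+\delta$ both solutions are Gaussian. Their variances are comparable to $\delta$ and
differ by at most $C\epsilon$. Their means differ by at most $C(1+h)\epsilon^{1/4}$. By the
Markov property at that time,
\[
\|P(s,\cdot)-P(s',\cdot)\|_{TV}\le C\delta+C\frac{\epsilon}{\delta}
+C(1+h)\frac{\epsilon^{1/4}}{\sqrt\delta}\le C(1+h)\epsilon^{1/16}.
\]

\section{Forgetting the initial condition}
\label{app:forget}

We prove Lemma~\ref{lem:forget} by a Doeblin coupling. Given $X$, the voltage and the remaining
refractory time form a Markov process. Divide $[-T,-T_0]$ into blocks of length
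$\lceil2\tr\rceil+1$, discarding a remainder. Compare the neurons started at $-T$ and at $-T'$.
Call a block \emph{good} if both voltages are at most $C_4$ in modulus at its start, and
$\omega_iX\le C_4$ on each of its unit intervals.

\emph{Most blocks are good.} Whether or not a reset occurs,
\[
|V(i+1)|\le e^{-1}|V(i)|+C(1+\omega_iX+\omega_iW).
\]
Iterate this bound. Use (\ref{eq:omega}) for the times after $-T$, and Jensen's inequality for
the geometrically weighted earlier times. For either neuron we obtain
\[
\E\exp\Big(c\sum_{i=-T}^{-1}\big(|V(i)|+\omega_iX\big)\Big)\le e^{CT}.
\]
So if $C_4$ is large, then under any coupling at least half of the blocks are good, except with
probability $Ce^{-T}$.

\emph{A good block gives a chance to couple.} Measure time from the start of the block. For a
neuron that is refractory at that moment, let $y$ be the path of constant slope $H-\mu$, which
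holds the voltage at $H$. For a neuron that is not, let $y$ have a large positive slope on
$[0,\tr]$ and slope $H-\mu$ afterwards. This forces a spike before time $\tr$, and the
refractory period then ends in $[\tr,2\tr]$.

In both cases, if $Y-Y(0)$ stays within a small distance $\eta$ of $y$, then at time $2\tr$ the
neuron is not refractory and $|V-H|\le4\eta$. On a good block the increments of $X$ lie in a
fixed compact set of paths. Since Wiener measure has full support, this event has conditional
probability at least some $p_1(\eta)>0$.

As in Appendix~\ref{app:reset}, two neurons that start within $4\eta$ of $H$ have laws at total
variation distance at most $C\delta+C\eta/\sqrt\delta$ after a small time $\delta$. Choose
$\delta<1$, and then $\eta$, so that these laws share at least half of their mass. The two laws
at the end of a good block then share a mass of at least $p_0=p_1^2/2$.

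Couple the neurons maximally in each block, given $X$, and keep them together once they meet.
Given $X$, it is known at the start of a block whether the block is good. The probability that
the neurons have not met by time $-T_0$ is therefore at most $Ce^{-T}+C(1-p_0)^{cT}$. Since
$\Phi$ is bounded, the lemma follows for every $p$.

\end{document}
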